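# A Short Proof of Strong Convergence of a Subgradient-Like Algorithm for Vector Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Bello Cruz and Lucambio Pérez showed that their variant of Robinson's algorithm for vector convex inequalities in Hilbert spaces converges strongly to the solution nearest to the starting point. We give a short proof under their assumptions: the problem is solvable, subgradients exist and are bounded on bounded sets, and the scalarizations of the map are lower semicontinuous. The proof uses neither the weak topology nor subsequences. It bounds the error of each iterate in terms of the distance from the starting point to a set of approximate solutions.

**Keywords** Projection methods · Strong convergence · Subgradient algorithm · Vector convex functions · Approximate solutions

## 1 Introduction

We give an elementary proof of the main theorem of Bello Cruz and Lucambio Pérez [1, Theorem 4.1]. The problem is to find a point of a closed convex subset of a Hilbert space at which a vector convex map is nonpositive in the order given by a cone. Their algorithm adds one halfspace to the subgradient cuts of Robinson [2]. The theorem states that the iterates converge strongly to the solution nearest to the starting point. It assumes solvability, existence of subgradients, their boundedness on bounded sets, and lower semicontinuity.

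The additional halfspace goes back to Haugazeau [3]; see also [4–6]. The proofs known to us at this level of generality follow a common plan, which is still in use; see [7, Theorem 3.1]. Weak compactness provides cluster points. Weak lower semicontinuity shows that they are solutions. They are then identified with the nearest solution, and weak convergence is upgraded to strong convergence.

Direct arguments are known in two related situations. If an algorithm retains all its previous cuts, then its iterates are projections onto nested sets and form a Cauchy sequence; see Bauschke, Chen and Wang [8]. This does not cover the algorithm of [1], which discards old cuts. If the problem satisfies a linear metric inequality, then the error can be estimated by a recursion; see Pang [9, Theorem 4.8], who works in finite dimensions. No such regularity is assumed in [1].

Our observation is that the nested sets can be taken from the problem instead of the algorithm: they are the sets of approximate solutions. One of the first steps of the algorithm must be short, and a short step can only start from an approximate solution. Every approximate solution is almost as far from the starting point as the nearest exact solution. An iterate that has moved so far away is close to that solution, and so are all later iterates.

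The individual ingredients are known. Lemma 2.1 is the classical convergence of projections onto nested sets, proved by the Cauchy argument found, for example, in [8]. Lemma 4.1 is the usual first step for Haugazeau-type methods. Selecting a shortest step is a standard device in complexity analysis; compare the function-value rate of Beck and Sabach [10] for a related method. Approximate solutions have also been used in proof mining to remove weak compactness from the analysis of other iterations; see [11, 12]. Our contribution is to combine these ingredients into the estimate (9), which replaces the whole analysis of cluster points.

## 2 Preliminary

Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is closed and convex, and $B[x,r]$ is the closed ball with center $x$ and radius $r$. We fix a closed, convex and pointed cone $K\subseteq\mathbb R^m$ and write $u\preceq v$ when $v-u\in K$. Its dual cone is $K^*:=\{w:\langle w,v\rangle\ge0\ \ \forall v\in K\}$. The bipolar theorem [13, Theorem 14.1] says that $v\preceq0$ if and only if $\langle w,v\rangle\le0$ for all $w\in K^*$.

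Let $F:\mathcal H\to\mathbb R^m$ be convex with respect to this order, that is,
$$F(\alpha x+(1-\alpha)y)\preceq\alpha F(x)+(1-\alpha)F(y)\qquad\forall x,y\in\mathcal H,\ \alpha\in[0,1].$$
Then $\langle w,F(\cdot)\rangle$ is convex for each $w\in K^*$. The subdifferential $\partial F(x)$ consists of the bounded linear operators $U:\mathcal H\to\mathbb R^m$ such that
$$F(x)+U(y-x)\preceq F(y)\qquad\forall y\in\mathcal H.\tag{1}$$
The problem is to find a point of
$$S^*:=\{x\in C:F(x)\preceq0\}.$$
We work under the following hypotheses, all of which are assumed in [1].

- **(A1)** $S^*$ is nonempty.
- **(A2)** $\partial F(x)\neq\emptyset$ for all $x\in C$, and $\partial F$ is bounded on bounded subsets of $C$.
- **(A3)** $\langle w,F(\cdot)\rangle$ is lower semicontinuous for each $w\in K^*$.

We need the projection theorem [14, Theorem 3.16]. If $D\subseteq\mathcal H$ is nonempty, closed and convex, then each $x\in\mathcal H$ has a unique nearest point $p=P_D(x)$ in $D$, and $\langle z-p,x-p\rangle\le0$ for all $z\in D$. By expanding $\|(z-p)-(x-p)\|^2$, one sees that the last inequality is equivalent to
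$$\|z-p\|^2\le\|z-x\|^2-\|p-x\|^2.\tag{2}$$

For $\varepsilon\ge0$, define the set of approximate solutions
$$S_\varepsilon:=\{x\in C:\langle w,F(x)\rangle\le\varepsilon\|w\|\ \ \forall w\in K^*\}.$$
These sets are convex, and they are closed by (A3). They shrink as $\varepsilon$ decreases, and $\bigcap_{\varepsilon>0}S_\varepsilon=S_0=S^*$. Fix $x^0\in C$ and put
$$x^*:=P_{S^*}(x^0),\qquad \rho:=\|x^*-x^0\|,\qquad d(\varepsilon):=\operatorname{dist}(x^0,S_\varepsilon).$$

**Lemma 2.1** *As $\varepsilon\downarrow0$, $d(\varepsilon)$ tends to $d(0)=\rho$.*

*Proof* Since $d$ is nonincreasing, the limit $\ell$ exists and $\ell\le\rho$. Let $p^n:=P_{S_{1/n}}(x^0)$. For $i\ge n$ we have $p^i\in S_{1/n}$, so (2) gives
$$\|p^i-p^n\|^2\le d(1/i)^2-d(1/n)^2.$$
Hence $\{p^n\}$ is a Cauchy sequence. Its limit $p$ lies in every $S_{1/n}$, and thus in $S^*$. Therefore $\ell=\|p-x^0\|\ge\rho$. □

## 3 The Subgradient-Like Algorithm

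The method of [1] is the following.

**Algorithm A** Start from $x^0\in C$. At iteration $k\ge0$, choose any $U^k\in\partial F(x^k)$ and set
$$H_k:=\{z\in\mathcal H:F(x^k)+U^k(z-x^k)\preceq0\},\tag{3}$$
$$W_k:=\{z\in\mathcal H:\langle z-x^k,x^0-x^k\rangle\le0\},\tag{4}$$
$$x^{k+1}:=P_{C\cap H_k\cap W_k}(x^0).\tag{5}$$

The set in (5) is closed and convex, so the step can be performed whenever that set is nonempty. In [1] the algorithm stops if $x^{k+1}=x^k$. We let it run indefinitely, and show in Proposition 4.1 that this test can only be met at $x^*$.

Write $r_k:=\|x^k-x^0\|$. The expansion that gave (2) shows that
$$W_k=\{z\in\mathcal H:\|z-x^k\|^2\le\|z-x^0\|^2-r_k^2\}.\tag{6}$$

## 4 Convergence Analysis

We begin by checking that no solution is ever cut off.

**Lemma 4.1** *Algorithm A is well defined. For every $k\ge0$, we have $S^*\subseteq W_k$ and*
$$\|x^k-x^*\|^2\le\rho^2-r_k^2,\tag{7}$$
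$$\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2.\tag{8}$$

*Proof* Suppose that $x^k\in C$ is defined and $S^*\subseteq W_k$. This holds for $k=0$, since $W_0=\mathcal H$. By (1), $S^*\subseteq H_k$. Hence $C\cap H_k\cap W_k$ contains $S^*\neq\emptyset$, and $x^{k+1}\in C$ is defined. By the projection theorem, $C\cap H_k\cap W_k\subseteq W_{k+1}$, which completes the induction. Now take $z=x^*$ and $z=x^{k+1}$ in (6). □

The next proposition recovers the statements of [1] about the stopping test and the location of the iterates. It is not used in the proof of the theorem.

**Proposition 4.1** *If $x^{k+1}=x^k$, then $x^k=x^*$. Moreover, with $c:=(x^0+x^*)/2$, all iterates lie in $B[c,\rho/2]$, and hence in $B[x^0,\rho]\cap B[x^*,\rho]\cap B[c,\rho/\sqrt2]$.*

*Proof* If $x^{k+1}=x^k$, then $x^k\in C\cap H_k$, so $x^k\in S^*$ by (3). Thus $r_k\ge\rho$, and (7) gives $x^k=x^*$. The second claim is the familiar Thales-ball form of the inclusion $x^*\in W_k$:
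$$\|x^k-c\|^2=\frac{\rho^2}4+\langle x^*-x^k,x^0-x^k\rangle\le\frac{\rho^2}4.\qquad\square$$

We now prove the main theorem. Let
$$L:=\sup\{\|U\|:U\in\partial F(x),\ x\in C\cap B[x^0,\rho]\},$$
which is finite by (A2).

**Theorem 4.1** *Under (A1)–(A3), every sequence generated by Algorithm A converges strongly to $x^*=P_{S^*}(x^0)$. More precisely, for all $k\ge1$,*
$$\|x^k-x^*\|^2\le\rho^2-d\!\left(\frac{L\rho}{\sqrt k}\right)^{2}.\tag{9}$$

*Proof* By (7) and (8), we have $0=r_0\le r_1\le\dots\le\rho$, and the squared lengths of the first $k$ steps add up to at most $\rho^2$. So $\|x^{j+1}-x^j\|\le\rho/\sqrt k$ for some $j<k$. Since $x^{j+1}\in H_j$ and $\|U^j\|\le L$,
$$\langle w,F(x^j)\rangle\le\langle w,U^j(x^j-x^{j+1})\rangle\le\frac{L\rho}{\sqrt k}\,\|w\|\qquad\forall w\in K^*.$$
Thus $x^j\in S_{L\rho/\sqrt k}$, and therefore
$$r_k\ge r_j\ge d\bigl(L\rho/\sqrt k\bigr).$$
Substituting this into (7) gives (9). The right-hand side of (9) tends to zero by Lemma 2.1. □

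*Remark 4.1* This proof shares Lemma 4.1, and the estimate of $F(x^j)$ by the length of a step, with the usual argument. From there, the usual argument needs three further tools:

- weak sequential compactness of closed balls;
- weak closedness of $C$ and weak lower semicontinuity of the functions $\langle w,F(\cdot)\rangle$;
- a passage from weakly convergent subsequences to strong convergence of the whole sequence, by the Kadec–Klee property or an equivalent computation.

None of them occurs above, either directly or inside a quoted result. The only limit argument is Lemma 2.1. It does not involve the algorithm, and it rests on completeness and the same inequality (2) that yields (7) and (8).

## 5 Final Remarks

The theorem of [1] has been obtained under its original hypotheses, with the projection theorem and the bipolar theorem as the only quoted results. The proof does not use that $K$ is pointed or that the range of $F$ is finite-dimensional. Under (A1)–(A3), it applies unchanged to a closed convex cone in any real Hilbert space.

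The right-hand side of (9) depends only on $k$, the problem and the starting point. Consequently, the convergence is uniform over all choices of the subgradients $U^k$. How fast the bound decays depends on the behavior of $d$ near zero, and we do not claim that its order is optimal. For explicit rates of Haugazeau-type methods under additional regularity, see [9].

## References

1. Bello Cruz, J.Y., Lucambio Pérez, L.R.: A subgradient-like algorithm for solving vector convex inequalities. J. Optim. Theory Appl. **162**, 392–404 (2014)
2. Robinson, S.M.: A subgradient algorithm for solving $K$-convex inequalities. In: Optimization and Operations Research. Lecture Notes in Economics and Mathematical Systems, vol. 117, pp. 237–245. Springer, Berlin (1976)
3. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
4. Combettes, P.L.: Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM J. Control Optim. **38**, 538–565 (2000)
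5. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)
6. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
7. Madariaga, J.I.: An abstract stochastic Haugazeau method for best approximation. arXiv:2603.00891 (2026)
8. Bauschke, H.H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639 (2012)
9. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
10. Beck, A., Sabach, S.: A first order method for finding minimal norm-like solutions of convex optimization problems. Math. Program. **147**, 25–46 (2014)
11. Ferreira, F., Leuştean, L., Pinto, P.: On the removal of weak compactness arguments in proof mining. arXiv:1810.01508 (2018)
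12. Pinto, P.: On the finitary content of Dykstra's cyclic projections algorithm. arXiv:2306.09791 (2023)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
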